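# Efficacy of Automatic Smoothing Spline Density Estimation Under Biased Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu (1992) bounded the order of the symmetrized Kullback-Leibler loss of the smoothing spline density estimator from biased samples, at a nonrandom smoothing parameter $\lambda$. He examined by simulation a performance-oriented iteration that selects $\lambda$ from the data. This article determines the loss up to a factor $1+o_p(1)$, uniformly over $(\log n)^2/n\le\lambda\le1/\log n$. It then proves that any fixed point of the iteration, with the search run over $\lambda\ge(\log n)^2/n$, is asymptotically as good as the best choice among all $\lambda>0$.

The loss is averaged over the observed biasing functions. We assume an identifiable model, a kernel with polynomial covering numbers, eigenvalues of polynomial type, and a true log density in the model space but outside the null space of the penalty. No bounds on the estimator or on the eigenfunctions are assumed.

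The result concerns a score that uses the pairing of the observations with their biasing functions. A score that ignores the pairing is equally good under an overlap condition. In an example without overlap, its fixed points have loss of order at least $n^{-5/6}$, while the paired score attains $n^{-8/9}$. Convergence of the iteration from an arbitrary start is not claimed.

*AMS subject classifications.* Primary 62G07; secondary 62G20, 65D10.

*Key words and phrases.* Biased sampling, efficacy, penalized likelihood, performance-oriented iteration, smoothing parameter, symmetrized Kullback-Leibler.

## 1 Introduction

Consider i.i.d. pairs $(t_i,X_i)$, $i=1,\dots,n$. The index $t_i$ has distribution $m$ on a set $\mathcal T$. Given $t_i=t$, the observation $X_i$ has density $p_{g_0}(x|t)$ on $\mathcal X$, where
$$p_g(x|t)=w(t,x)e^{g(x)}\Big/\int w(t,\cdot)e^g .$$
The measurable biasing functions $w(t,\cdot)\ge0$ are known and have finite positive integrals. The density $f\propto e^{g_0}$ is unknown.

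**Example 1.1** *Finite strata.* A finite $\mathcal T$ gives the model of Vardi (1985), which includes ordinary and length-biased sampling. □

**Example 1.2** *Double truncation.* A random interval $t$ and a draw $X$ from $f$ are generated independently, and the pair is recorded only if $X\in t$. Here $w(t,\cdot)$ is the indicator of $t$. □

**Example 1.3** *Two-sided length bias.* Take $\mathcal X=[-1,1]$ and two equally likely strata, with $w(1,x)=\max(x,0)$ and $w(2,x)=\max(-x,0)$. □

Let $\mathcal H=J_\perp\oplus\mathcal H_J$ be a Hilbert space with a measurable reproducing kernel $R$. The penalty $J$ vanishes on the finite dimensional space $J_\perp$ and is the square norm of $\mathcal H_J$, whose kernel is $R_J$. Put $\mathcal H_n=J_\perp\oplus\mathrm{span}\{R_J(X_i,\cdot):i\le n\}$. The estimator $\hat g_\lambda$ minimizes
$$L(g)+\frac\lambda2J(g),\qquad L(g)=\frac1n\sum_{i=1}^n\Big\{\log\int w(t_i,\cdot)e^g-g(X_i)\Big\},\tag{1.1}$$
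over a closed subspace $\mathcal G$ with $\mathcal H_n\subset\mathcal G\subset\mathcal H$. This covers both the exact estimator of Gu (1992) and his computable semiparametric version.

Let $\mathrm{SKL}(g)$ be the symmetrized Kullback-Leibler divergence between $p_g(\cdot|t)$ and $p_{g_0}(\cdot|t)$, averaged over $m$. Let $\mathrm{SKL}_n(g)$ be its average over $t_1,\dots,t_n$, the criterion used by Gu (1992, §5). For finite $\mathcal T$, the ratio of the two tends to one in probability, uniformly in $g$.

Building on Silverman (1982) and Gu and Qiu (1993), Gu (1992, Theorems 3.2 and 4.2) proved that $\mathrm{SKL}(\hat g_\lambda)=O_p(n^{-1}\lambda^{-1/r}+\lambda)$ for nonrandom $\lambda\to0$ with $n\lambda^{2/r}\to\infty$. Here the eigenvalues of $J$ grow like $\nu^r$. His Assumptions A.3–A.5 place the estimator in a set where variances are comparable, and they bound fourth moments of the eigenfunctions. Gu (2013, §9.2) improves $\lambda$ to $\lambda^p$, $1\le p\le2$, for smoother $g_0$. Bamio and de Uña-Álvarez (2026) point out that primitive conditions for this theory are lacking in Example 1.2. Marteau-Ferey, Ostrovskii, Bach and Rudi (2019) obtain nonasymptotic Kullback-Leibler bounds by self-concordance. All of these bounds take $\lambda$ as given and identify the loss only in order of magnitude.

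In practice $\lambda$ comes from the performance-oriented iteration of Gu (1992, 1993) or from the direct cross-validation of Gu and Wang (2003). Such choices are judged by their *efficacy*,
$$\mathrm{Eff}(g)=\inf_{\lambda>0}\mathrm{SKL}_n(\hat g_\lambda)\big/\mathrm{SKL}_n(g).$$
The model for an efficacy theorem is Li (1986), on least squares. For likelihoods, van der Laan, Dudoit and Keles (2004) treat cross-validation with a growing validation sample and with candidate densities bounded away from zero and infinity. Neither result covers the iteration, whose score is built from the estimate that it is meant to assess.

Under Assumptions B.1–B.3 below, which do not include A.3–A.5, we show that $\mathrm{SKL}_n(\hat g_\lambda)=\Delta(\lambda)\{1+o_p(1)\}$ for an explicit function $\Delta$. This holds uniformly on
$$\Lambda_n=[\lambda_-,\lambda_+],\qquad \lambda_-=(\log n)^2/n,\qquad\lambda_+=1/\log n .$$
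For $r\ge2$, Gu's order bound also reaches smaller values of $\lambda$, under his additional assumptions. We show that such values are far from optimal. The main result, Theorem 5.1, says that for the paired score a choice $\tilde\lambda\ge\lambda_-$ has efficacy tending to one *if and only if* it is an approximate fixed point of the iteration.

Section 2 gives the assumptions, and Section 3 constructs a linear approximation inside $\mathcal H_n$. Section 4 evaluates the loss. Section 5 analyzes the iteration. Section 6 examines when the pairing of $X_i$ with $t_i$ can be ignored.

## 2 Penalized Likelihood Estimation

Write $\mu_g(h|t)$ and $v_g(h|t)$ for the mean and variance of $h$ under $p_g(\cdot|t)$, omitting the subscript when $g=g_0$. Put
$$V(h)=\int v(h|t)\,dm(t),\qquad V_{n,g}(h)=\frac1n\sum_iv_g(h|t_i),\qquad V_n=V_{n,g_0}.$$
A quadratic form, its bilinear form and its operator share one symbol. The notation $a\lesssim b$ means $a\le Cb$. The positive constants $c,C$ depend on the model, but not on $n$, $\lambda$ or the data.

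**Assumption B.1.** $g_0\in\mathcal H$ and $J(g_0)>0$.

**Assumption B.2.** $V(h)>0$ for every nonzero $h\in\mathcal H$. The number of balls of radius $\epsilon$ needed to cover $\{R(x,\cdot):x\in\mathcal X\}$ is at most polynomial in $1/\epsilon$.

The covering condition holds for any Hölder continuous kernel on a bounded Euclidean domain. Under B.2, $\|h\|^2=V(h)+J(h)$ defines an equivalent norm on $\mathcal H$, which we use from now on. For some $\kappa$, both $\sup|h|$ and $\operatorname{osc}h=\sup h-\inf h$ are at most $\kappa\|h\|$.

It follows that $V$ has finite trace. Hence there is a basis $\phi_\nu$ that is $V$-orthonormal and $J$-orthogonal, with $J(\phi_\nu)=\rho_\nu\uparrow\infty$. For $h\in\mathcal H$ and a linear functional $z$, put
$$\|h\|_\lambda^2=V(h)+\lambda J(h),\qquad |z|_\lambda^2=\sum_\nu\frac{z(\phi_\nu)^2}{1+\lambda\rho_\nu},\qquad N(\lambda)=\sum_\nu\frac1{1+\lambda\rho_\nu}.$$
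The norms $\|\cdot\|_\lambda$ and $|\cdot|_\lambda$ are dual. We write $|z|=|z|_1$, and note that $\|h\|_\lambda^2\ge\lambda\|h\|^2$ for $\lambda\le1$.

**Assumption B.3.** There are $0<\alpha_1\le\alpha_2<1$ such that $K^{\alpha_1}\lesssim N(\lambda/K)/N(\lambda)\lesssim K^{\alpha_2}$ for all $\lambda\le1\le K$.

B.3 follows from Gu's condition $\rho_\nu\asymp\nu^r$, $r>1$. It also permits logarithmic factors in $\rho_\nu$.

**Example 2.1** *Polynomial splines.* On a compact interval, let $J(h)=\int(h^{(l)})^2$ with $l\ge1$, and impose $\int h=0$. Suppose that $X_i$ has a bounded marginal density. Suppose also that $p_{g_0}(\cdot|t)\ge c$ on some fixed interval, for $t$ in a set of positive probability.

Then $V(h)\lesssim\int h^2$. The reverse bound holds on the span of $\nu$ disjoint mean-zero bumps in that interval, where also $J(h)\lesssim\nu^{2l}\int h^2$. If $V$ is positive definite, the minimax principle therefore gives $\rho_\nu\asymp\nu^{2l}$ for large $\nu$.

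Thus B.2 and B.3 hold in Example 1.3. They hold in Example 1.2 whenever each interior point of $\mathcal X$ is interior to the random interval with positive probability. In both cases $V(h)=0$ forces the continuous function $h$ to be constant, hence zero. □

With $g_0=\sum g_{\nu,0}\phi_\nu$, define
$$b=-\sum_\nu\frac{\lambda\rho_\nu g_{\nu,0}}{1+\lambda\rho_\nu}\phi_\nu,\qquad\Delta(\lambda)=V(b)+\frac1n\sum_\nu\frac1{(1+\lambda\rho_\nu)^2},\qquad\Delta_*=\inf_{\lambda>0}\Delta(\lambda).$$
Let $\lambda_0$ solve $N(\lambda_0)=n\lambda_0$. We often abbreviate $\Delta(\lambda)$ and $N(\lambda)$ to $\Delta$ and $N$.

**Lemma 2.1** *Under B.1–B.3:*

*(a) For $\lambda\le1$, $\lambda^2+N/n\lesssim\Delta$. As $\lambda\to0$, $V(b)=o(\lambda)$ and $\|b\|\to0$.*

*(b) $n^{-2/(2+\alpha_1)}\lesssim\Delta_*=o(\lambda_0)$, and $n^{-1/(1+\alpha_1)}\lesssim\lambda_0\lesssim n^{-1/(1+\alpha_2)}$.*

*(c) Fix $K_0$. Uniformly over the $\lambda$ with $\Delta(\lambda)\le K_0\Delta_*$, one has $\Delta(\lambda)=o(\lambda)$, and $\lambda\in\Lambda_n$ for large $n$. In particular, $\Delta_*$ is attained at some $\lambda_*\in\Lambda_n$ for large $n$.*

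*Proof:* Splitting the sum at $\lambda\rho_\nu=K$ gives
$$N(\lambda)\le(1+K)\sum(1+\lambda\rho_\nu)^{-2}+2K^{-1}N(\lambda/K).$$
For a large fixed $K$, the last term is at most $N(\lambda)/2$ by B.3. Any one term with $\rho_\nu g_{\nu,0}\ne0$ gives $V(b)\gtrsim\lambda^2$. The rest of (a) is dominated convergence.

Since $\lambda^{-\alpha_1}\lesssim N\lesssim\lambda^{-\alpha_2}$ for $\lambda\le1$ and $V(b)$ increases with $\lambda$, the power bounds in (b) follow. For fixed $K\ge1$ and $\lambda\to0$,
$$\Delta_*\le\Delta(K\lambda)\le o(\lambda)+CK^{-\alpha_1}N(\lambda)/n.\tag{2.1}$$
Taking $\lambda=\lambda_0$ and then $K$ large gives $\Delta_*=o(\lambda_0)$.

In (c), $\lambda^2\lesssim\Delta_*$ forces $\lambda\le\lambda_+$. By (2.1) and (a), $\Delta\le o(\lambda)+CK_0K^{-\alpha_1}\Delta$, so $\Delta=o(\lambda)$. Hence $\lambda\ge\Delta_*\ge\lambda_-$ for large $n$. □

If $\rho_\nu\asymp\nu^r$, then $\Delta_*=o(n^{-r/(r+1)})$. If also $\sum\rho_\nu^pg_{\nu,0}^2<\infty$ for some $p\in[1,2]$, then $\Delta_*=O(n^{-pr/(pr+1)})$.

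We next record some identities. Define
$$h^\circ(t,x)=h(x)-\mu(h|t),\qquad s_i(h)=h^\circ(t_i,X_i),\qquad Z=\frac1n\sum_is_i,$$
$$\langle F\rangle=\frac1n\sum_i\int F(t_i,x)\,p_{g_0}(x|t_i)\,dx .$$
For $g=g_0+h$, let $y=\log(p_g/p_{g_0})$, defined everywhere by $y=h-\log\mu(e^h|t)$. Then $y-h^\circ$ depends on $t$ only, and $|y|\le\operatorname{osc}h$. This gives the self-concordance bound (cf. Bach, 2010)
$$e^{-\operatorname{osc}h}\,v(\cdot|t)\le v_g(\cdot|t)\le e^{\operatorname{osc}h}\,v(\cdot|t).\tag{2.2}$$
With $\Psi(y)=y(e^y-1)$,
$$\mathrm{SKL}_n(g)=\langle\Psi(y)\rangle=\int_0^1V_{n,g_0+sh}(h)\,ds,\qquad \mathrm{KL}_n(g):=\langle e^y-1-y\rangle=\int_0^1(1-s)V_{n,g_0+sh}(h)\,ds,\tag{2.3}$$
$$L(g)-L(g_0)=\mathrm{KL}_n(g)-Z(h),\qquad L'(g)\eta=\langle(e^y-1)\eta^\circ\rangle-Z(\eta).\tag{2.4}$$
Finally, let $\theta^2=\theta(g)^2=\langle(e^{y/2}-1)^2\rangle$, so that $\theta^2\le\mathrm{SKL}_n(g)$. Since $e^y-1=2(e^{y/2}-1)+(e^{y/2}-1)^2$,
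$$|\langle(e^y-1)F\rangle|\le2\theta\langle F^2\rangle^{1/2}+\theta^2\sup|F|.\tag{2.5}$$

## 3 Semiparametric Linear Approximation

B.1–B.3 are in force from here on. Lemmas 3.1 and 3.2 hold on events $E_n$ with $P(E_n)\to1$. On these events the later arguments are deterministic, and $o$, $O$ and $\lesssim$ are uniform over the outcomes in $E_n$, over $\mathcal G$, and over $\lambda\in\Lambda_n$. To prove a limit in probability, it therefore suffices to treat an arbitrary sequence of outcomes in $E_n$. Outer probability is understood where needed.

Put $\delta=(\log n)^{3/2}/n$, so that $\delta=o(\lambda_-)$ and $\delta=o(\Delta_*)$. Note also that $\Delta\to0$ uniformly on $\Lambda_n$. Let $I_1,I_2$ be the odd and the even indices, and let $Z_j=n^{-1}\sum_{i\in I_j}s_i$. Put
$$\zeta=\sum_\nu\frac{Z(\phi_\nu)}{1+\lambda\rho_\nu}\phi_\nu .$$
Then $g_0+b+\zeta$ is the linear approximation of Gu (1992, §3).

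**Lemma 3.1** *With probability tending to one, for all $h\in\mathcal H$ and $\lambda\in\Lambda_n$,*
$$|V_n(h)-V(h)|\le o(1)\|h\|_\delta^2,\qquad n^{-1}\textstyle\sum_is_i(h)^2\lesssim\|h\|_\delta^2,\tag{3.1}$$
$$V(h)\le\delta J(h)\quad\text{if $h$ vanishes on }\{X_i:i\in I_1\}\text{ or on }\{X_i:i\in I_2\},\tag{3.2}$$
$$V(\zeta)=\Delta-V(b)+o(\Delta),\qquad V(b,\zeta)=o(\Delta),\qquad Z(b)=o(\Delta),\tag{3.3}$$
$$Z(\zeta)=\|\zeta\|_\lambda^2=|Z|_\lambda^2=N/n+o(\Delta),\qquad n^{-2}\textstyle\sum_i|s_i|_\lambda^2=N/n+o(\Delta),\tag{3.4}$$
$$|Z|^2\le\frac{\log n}n,\qquad\frac\delta\lambda\Big\{|Z_1|_\delta^2+|Z_2|_\delta^2+n^{-2}\sum_i|s_i|_\delta^2\Big\}=o(\Delta).\tag{3.5}$$

*Proof:* We use Tropp (2015, Theorem 7.7.1). If $Y_i$ are independent centered symmetric matrices with $\|Y_i\|\le\ell$ and $\sum EY_i^2\preceq S$, then for $x\ge\|S\|^{1/2}+\ell/3$,
$$P\Big\{\lambda_{\max}\Big(\sum Y_i\Big)\ge x\Big\}\le4\,\frac{\operatorname{tr}S}{\|S\|}\exp\Big(\frac{-x^2/2}{\|S\|+\ell x/3}\Big).$$
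Let $F_i$ be i.i.d. nonnegative operators of trace at most $\kappa^2$, with a fixed mean $F\neq0$, and put $F_\delta=F+\delta I$. Take
$$Y_i=\pm n^{-1}F_\delta^{-1/2}(F_i-F)F_\delta^{-1/2},\qquad\ell=\kappa^2/(n\delta),\qquad S=\ell FF_\delta^{-1},\qquad x=(\log n)^{-1/8}.$$
Compress to the leading eigenvectors of $F$ and let their number grow. The probability bound is $O(n)\exp\{-c(\log n)^{5/4}\}$. So, with probability tending to one,
$$\Big|n^{-1}\sum F_i(h)-F(h)\Big|\le x\{F(h)+\delta\|h\|^2\}\quad\text{for all }h.\tag{3.6}$$
The choices $F_i(h)=v(h|t_i)$ and $F_i(h)=s_i(h)^2$ give (3.1). The choice $F_i(h)=h(X_i)^2$, applied to each half of the sample, gives (3.2), because its mean dominates $V$.

For (3.3) and (3.4), consider $\sum_\nu\pi_\nu Z(\phi_\nu)^2$ with $\pi_\nu=(1+\lambda\rho_\nu)^{-1}$ or $(1+\lambda\rho_\nu)^{-2}$. Expand it as a double sum over the observations.

- The off-diagonal part has mean zero and variance at most $2N/n^2$.
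- The diagonal part has mean $\sum\pi_\nu/n$. Its variance is at most $\kappa^2N/(n^3\lambda)$, since $|s_i|_\lambda^2\le\kappa^2/\lambda$.
- The linear terms $Z(b)$ and $V(b,\zeta)$ have mean zero and variance at most $V(b)/n$.

All these variances are $O(\Delta/n)$, and $n\Delta_*$ grows like a positive power of $n$ or faster. Chebyshev's inequality therefore bounds all the deviations by $\Delta/\log n$, simultaneously on a geometric grid of ratio $1+1/\log n$. This grid has $O(\log^2n)$ points.

Between neighboring grid points, $\Delta$ and the nonnegative sums change by factors $1+O(1/\log n)$. The $\nu$th coefficient of $b$ changes by $O(1/\log n)/(1+\lambda\rho_\nu)$ times itself. By Cauchy-Schwarz, the linear terms then change by $O(1/\log n)V(b)^{1/2}V(\zeta)^{1/2}$. This proves (3.3) and (3.4).

Finally, $E|Z|^2\le\kappa^2/n$, and the expression in braces in (3.5) has mean $2N(\delta)/n$. By B.3, $(\delta/\lambda)N(\delta)\lesssim(\log n)^{-(1-\alpha_2)/2}N(\lambda)$. Markov's inequality gives (3.5). □

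By (3.1), $A^0_\lambda=V_n+\lambda J$ equals $\{1+o(1)\}\|\cdot\|_\lambda^2$. For a functional $z$, let $T_\lambda z\in\mathcal H$ solve $A^0_\lambda(T_\lambda z,\cdot)=z$. Put
$$b'=-\lambda T_\lambda J(g_0,\cdot),\qquad\zeta'=T_\lambda Z,\qquad g'=g_0+b'+\zeta'.$$
Then
$$V_n(g'-g_0,\eta)+\lambda J(g',\eta)=Z(\eta),\qquad\eta\in\mathcal H.\tag{3.7}$$

We need an element of $\mathcal H_n$ that is close to $g'$ both in norm and pointwise. Let $\Pi_j$ be the projection onto $J_\perp\oplus\mathrm{span}\{R_J(X_i,\cdot):i\in I_j\}$ that is orthogonal in the original inner product of $\mathcal H$. Then $\|\Pi_j\|\le C$. Moreover $(I-\Pi_j)h$ is $J$-orthogonal to $\Pi_jh$ and vanishes at $X_i$ for $i\in I_j$.

We project the noise from each half of the sample onto the basis from the other half:
$$\zeta''=\Pi_2T_\lambda Z_1+\Pi_1T_\lambda Z_2,\qquad g_0+b''=\Pi_1(g_0+b'),\qquad g''=g_0+b''+\zeta''.$$
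Both $\zeta''$ and $g''$ belong to $\mathcal H_n$. The norm bound below follows the projection argument of Gu (1992, §4); Rudi, Camoriano and Rosasco (2015) use bounds like (3.2) for the same purpose. The exchange of halves supplies the pointwise bound.

**Lemma 3.2** *With probability tending to one, uniformly on $\Lambda_n$:*

*(a) $\|(I-\Pi_j)T_\lambda z\|_\lambda^2\lesssim(\delta/\lambda)|z|_\delta^2$ for every functional $z$.*

*(b) The differences $b'-b$, $b''-b$, $\zeta'-\zeta$ and $\zeta''-\zeta$ have squared $\|\cdot\|_\lambda$ norms $o(\Delta)$.*

*(c) $\|b'\|$, $\|b''\|$, $\sup|\zeta'|$ and $\sup|\zeta''|$ tend to zero.*

*Proof:* Let $p=T_\lambda z$ and $\xi=(I-\Pi_j)p$. By (3.2), $\|\xi\|_\delta^2\le2\delta J(\xi)$ and $\|\xi\|_\lambda^2\le2\lambda J(\xi)$. Since $V_n(p)\le z(p)\lesssim|z|_\delta^2$,
$$\lambda J(\xi)=\lambda J(p,\xi)=z(\xi)-V_n(p,\xi)\lesssim|z|_\delta\{\delta J(\xi)\}^{1/2}.$$
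This proves (a). With (3.5), it gives $\|\zeta''-\zeta'\|_\lambda^2=o(\Delta)$.

Next, $A^0_\lambda(b'-b,\cdot)=(V-V_n)(b,\cdot)$, so $\|b'-b\|_\lambda\le o(1)\|b\|_\delta$. The same holds with $\zeta$ in place of $b$. For $\xi=b'-b''$, the identity $\lambda J(\xi)=-V_n(b',\xi)$ and the preceding argument give $\|b''-b'\|_\lambda^2\lesssim(\delta/\lambda)\|b\|_\delta^2$. Now
$$\|b\|_\delta^2\le V(b)+\delta J(g_0)\lesssim\min(\Delta,\lambda),\qquad\|\zeta\|_\delta^2\lesssim\Delta.$$
These bounds prove (b). Dividing by $\lambda$ and using $\|b\|\to0$ proves the first two claims of (c).

For the last two claims, condition on $t_1,\dots,t_n$ satisfying the first part of (3.1), and on the $X_i$ with $i\notin I_j$. The values of $T_\lambda Z_j$ and $\Pi_{3-j}T_\lambda Z_j$ at a point $x$ have the form
$$z(T_\lambda Z_j)=n^{-1}\sum_{i\in I_j}s_i(T_\lambda z),$$
where $z$ is now fixed and $|z|\le C$. The summands are independent and centered. Each is at most $C/(n\lambda)$ in absolute value, and their total variance is at most $V_n(T_\lambda z)/n\le C/(n\lambda)$. By Bernstein's inequality, the sum exceeds $(\log n)^{-1/4}$ in absolute value with probability at most $2\exp\{-c(\log n)^{3/2}\}$.

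On $\Lambda_n$ we have $\|T_\lambda\|\lesssim n$, and $\lambda\mapsto T_\lambda$ is Lipschitz with constant $O(n^2)$. Take a union bound over a grid of mesh $n^{-3}$ in $\lambda$ and an $n^{-2}$-net of $\{R(x,\cdot)\}$. Both have polynomial size, which completes the proof. □

Lemmas 3.1 and 3.2 together give
$$V_n(g'-g_0)=\Delta+o(\Delta),\qquad Z(g'-g_0)=N/n+o(\Delta),\qquad\|g'-g''\|_\lambda^2=o(\Delta).\tag{3.8}$$

## 4 Asymptotic Convergence

**Lemma 4.1** *On $E_n$, for large $n$, $\hat g_\lambda$ exists and is unique for every $\lambda>0$. As $\lambda$ increases, $J(\hat g_\lambda)$ is nonincreasing, while $L(\hat g_\lambda)$ and $M(\lambda)=\lambda J(\hat g_\lambda)^{1/2}$ are nondecreasing.*

*Proof:* By (2.2), (2.3) and (3.1),
$$\mathrm{KL}_n(g_0+h)+J(h)^{1/2}\gtrsim\min(\|h\|^2,\|h\|)\tag{4.1}$$
for $\|h\|\le1$. Convexity extends this to all $h$. As $|Z|\to0$, (2.4) gives
$$L(g_0+h)-L(g_0)+J(h)^{1/2}\gtrsim\|h\|\quad\text{for }\|h\|\ge1.\tag{4.2}$$
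So (1.1) is coercive. It is also continuous and strictly convex. Its unique minimizer satisfies
$$Z(\eta)=\langle(e^y-1)\eta^\circ\rangle+\lambda J(\hat g_\lambda,\eta),\qquad\eta\in\mathcal G.\tag{4.3}$$

For $\lambda<\lambda'$, convexity of $L$ gives $J(\lambda\hat g_\lambda-\lambda'\hat g_{\lambda'},\hat g_\lambda-\hat g_{\lambda'})\le0$. Let $x=J(\hat g_\lambda)^{1/2}$ and $x'=J(\hat g_{\lambda'})^{1/2}$. Cauchy-Schwarz then yields $(\lambda x-\lambda'x')(x-x')\le0$. Hence $x\ge x'$ and $\lambda x\le\lambda'x'$. Comparing the values of (1.1) at $\hat g_\lambda$ and $\hat g_{\lambda'}$ gives the claim about $L$. □

The next proof does not require $\hat g_\lambda$ to be close to $g_0$ in supremum norm. Only the linear approximations need to be.

**Theorem 4.1** *Under B.1–B.3, on $E_n$ and uniformly in $\lambda\in\Lambda_n$,*
$$\mathrm{SKL}_n(\hat g_\lambda)=\Delta+o(\Delta),\qquad L(\hat g_\lambda)-L(g_0)=\frac\Delta2-\frac Nn+o(\Delta),\qquad\lambda J(\hat g_\lambda-g')=o(\Delta).$$
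*Along any sequence in $\Lambda_n$ with $\Delta(\lambda)=o(\lambda)$, one also has $\|\hat g_\lambda-g_0\|\to0$. In that case $V_n(\hat g_\lambda-g_0)$ and $\mathrm{SKL}(\hat g_\lambda)$ both equal $\Delta+o(\Delta)$.*

*Proof:* Put
$$u=\hat g_\lambda-g',\qquad\xi=g'-g'',\qquad a=(g'-g_0)^\circ,\qquad a''=(g''-g_0)^\circ.$$
By Lemma 3.2(c), $a$ and $a''$ tend to zero uniformly. Subtract (3.7) from (4.3), with $\eta=\hat g_\lambda-g''\in\mathcal G$. The function $e^y-1-a$ has conditional mean zero given $t$, and $\eta^\circ-(y-a'')$ depends on $t$ only. We obtain the exact identity
$$\big\langle(e^y-1-a)(y-a'')\big\rangle+\lambda J(u,u+\xi)=0.\tag{4.4}$$

Write $x=y-a$, $p=e^a-1-a$ and $q=a-a''=\xi^\circ$. The integrand in (4.4) equals
$$e^a\Psi(x)+e^a(e^x-1)q+px+pq .$$
For every real $x$,
$$|x|+|e^x-1|\lesssim\Psi(x)^{1/2}+\Psi(x).\tag{4.5}$$
Since $p$ and $q$ are uniformly small and $|p|\le a^2$, the integrand is at least $\Psi(x)/2-C(a^4+q^2)$. Also $J(u,u+\xi)\ge\{J(u)-J(\xi)\}/2$. Hence, by (3.8),
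$$\langle\Psi(y-a)\rangle+\lambda J(u)\lesssim\langle a^4\rangle+V_n(\xi)+\lambda J(\xi)=o(\Delta).\tag{4.6}$$

Let $F(y)$ be either $\Psi(y)$ or $2(e^y-1-y)$. For $|a|\le1$,
$$|F(a+x)-a^2|\lesssim|a|^3+|a|\Psi(x)^{1/2}+\Psi(x).$$
For $|x|\le1$ this is Taylor's formula. For $|x|>1$ it follows from $F(a+x)+1\lesssim\Psi(x)$. With (4.6) and $\langle a^2\rangle=\Delta+o(\Delta)$, it shows that $\mathrm{SKL}_n(\hat g_\lambda)$ and $2\mathrm{KL}_n(\hat g_\lambda)$ both equal $\Delta+o(\Delta)$.

Next,
$$Z(u)=A^0_\lambda(\zeta',u)=\langle\zeta'^\circ(y-a)\rangle+\lambda J(\zeta',u).$$
This is $o(\Delta)$ by (4.5), (4.6), $\sup|\zeta'|\to0$ and $\|\zeta'\|_\lambda^2\lesssim\Delta$. The expansion of $L$ now follows from (2.4) and (3.8).

Finally,
$$J(\hat g_\lambda-g_0)\lesssim\|b'\|^2+\Delta/\lambda.\tag{4.7}$$
If $\Delta=o(\lambda)$, then (4.7) and (4.1) give $\|\hat g_\lambda-g_0\|\to0$. By (2.2) and (2.3), $\mathrm{SKL}_n$ and $\mathrm{SKL}$ are then asymptotic to $V_n(\hat g_\lambda-g_0)$ and $V(\hat g_\lambda-g_0)$, respectively. These two differ by $o(\Delta)$, by (3.1). □

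**Theorem 4.2** *Under B.1–B.3, on $E_n$, $\mathrm{SKL}_n(\hat g_\lambda)\gtrsim\lambda_0$ for all $\lambda<\lambda_-$, and $\mathrm{SKL}_n(\hat g_\lambda)\gtrsim\lambda_+^2$ for all $\lambda>\lambda_+$. Consequently*
$$\inf_{\lambda>0}\mathrm{SKL}_n(\hat g_\lambda)=\Delta_*\{1+o_p(1)\}.$$

*Proof:* Let $\lambda<\lambda_-$. By Lemma 4.1, (4.7) and B.3,
$$M(\lambda)^2\le M(\lambda_-)^2\lesssim\lambda_-^2+\lambda_-N(\lambda_-)/n=o(\lambda_0^2).$$
In (4.3), take for $\eta$ the function $\zeta''$ computed at $\lambda_0$. Since $\Delta(\lambda_0)\asymp\lambda_0$, we have $Z(\eta)=\lambda_0+o(\lambda_0)$, $V_n(\eta)\lesssim\lambda_0$ and $\|\eta\|\lesssim1$. Thus $\lambda J(\hat g_\lambda,\eta)=o(\lambda_0)$. Now (2.5) gives $\lambda_0\lesssim\theta\lambda_0^{1/2}+\theta^2$, so $\theta^2\gtrsim\lambda_0$.

Let $\lambda>\lambda_+$. Since $\Delta(\lambda_+)=o(\lambda_+)$, Theorem 4.1 gives $J(\hat g_{\lambda_+})\to J(g_0)>0$. Hence
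$$M(\lambda)\ge M(\lambda_+)\gtrsim\lambda_+.\tag{4.8}$$
In (4.3), take for $\eta$ the component of $\hat g_\lambda$ in $\mathcal H_J$. It lies in $\mathcal G$ and satisfies $\|\eta\|^2\lesssim J(\hat g_\lambda)$. This gives $M(\lambda)\lesssim|Z|+\theta$, so $\theta\gtrsim\lambda_+$.

Both lower bounds are of larger order than $\Delta_*$. Theorem 4.1 completes the proof. □

## 5 Performance-Oriented Iteration

Given a current estimate $\tilde g\in\mathcal G$, put
$$Q(g)=L'(\tilde g)(g-\tilde g)+\tfrac12V_{n,\tilde g}(g-\tilde g),\qquad A_\lambda=V_{n,\tilde g}+\lambda J.$$
The Newton update $g_\lambda$ minimizes $Q+\lambda J/2$ over $\mathcal G$. Up to a constant, $Q$ is the loss proxy of Gu (1992, §5), with the unknown mean of $g$ replaced by its sample mean.

For a positive form $A$ and a functional $z$, write
$$A^{-1}[z]=\sup_{\eta\in\mathcal G}\{2z(\eta)-A(\eta)\}=\sup_{0\neq\eta\in\mathcal G}z(\eta)^2/A(\eta).$$
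The optimism of the sample mean is corrected by a trace term, which gives the score
$$S(\lambda)=Q(g_\lambda)+W(\lambda),\qquad W(\lambda)=\frac1{n^2}\sum_iA_\lambda^{-1}[\sigma_i].\tag{5.1}$$
In this section we use the *paired* residuals $\sigma_i(\eta)=\eta(X_i)-\mu_{\tilde g}(\eta|t_i)$. The unpaired version is treated in Section 6. Our theorems concern the scores as defined here, with all integrals evaluated exactly.

One step of the iteration minimizes $S$ over $\lambda\ge\lambda_-$ and replaces $\tilde g$ by the corresponding update. At a fixed point, $\tilde g=\hat g_{\tilde\lambda}$ and $\tilde\lambda$ minimizes $S$. For any $\tilde\lambda\ge\lambda_-$, we therefore form $S$ from $\tilde g=\hat g_{\tilde\lambda}$ and define the gap
$$\Gamma(\tilde\lambda)=S(\tilde\lambda)-\inf_{\lambda\ge\lambda_-}S(\lambda).$$
Fixed points are the zeros of $\Gamma$. The direct cross-validation score is $\mathrm{CV}(\lambda)=L(\hat g_\lambda)+W(\lambda)$, with $W$ formed from $\tilde g=\hat g_\lambda$.

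**Theorem 5.1** *Assume B.1–B.3 and use the paired residuals.*

*(a) Let $\tilde\lambda\ge\lambda_-$ depend on the data in any way. Then $\mathrm{Eff}(\hat g_{\tilde\lambda})\to1$ in probability if and only if $\Gamma(\tilde\lambda)=o_p(\Delta_*)$. In that case*
$$\mathrm{SKL}(\hat g_{\tilde\lambda})=\Delta_*\{1+o_p(1)\}.$$
*The condition is met by any fixed point. It is also met by any $\tilde\lambda$ that minimizes $\Gamma$ to within $1/n$.*

*(b) Fix $K_0\ge1$ and start the iteration at some $\hat g_\lambda$ with $\Delta(\lambda)\le K_0\Delta_*$. Whether or not the iterates $g^{(k)}$ converge, $\sup_{k\ge1}|\mathrm{Eff}(g^{(k)})-1|\to0$ in probability.*

*(c) If $\tilde\lambda$ minimizes $\mathrm{CV}$ over $\lambda\ge\lambda_-$ to within $1/n$, then $\mathrm{Eff}(\hat g_{\tilde\lambda})\to1$ in probability.*

In particular, these automatic estimates attain the rates listed after Lemma 2.1 without knowledge of $p$ or $r$. The proof needs two lemmas. The first controls $W$ when $\tilde g$ is only known to be close to $g_0$ in Hellinger distance.

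**Lemma 5.1** *Suppose that $\theta=\theta(\tilde g)\to0$. Uniformly on $\Lambda_n$,*
$$N/n-o(\Delta+\theta^2)\le W(\lambda)\le CN/n+o(\Delta+\theta^2).$$
*If $\|\tilde g-g_0\|\to0$, then $W(\lambda)=N/n+o(\Delta+\theta^2)$.*

*Proof:* Let $y$ correspond to $\tilde g$. Since $\langle|e^y-1|\rangle\le2\theta$, we have $V_{n,\tilde g}\to V$ in operator norm. Hence $A_\lambda\ge\lambda\|\cdot\|^2/2$.

*Upper bound.* Let $z_1,\dots,z_n$ be functionals such that $\Xi(\eta)=n^{-1}\sum z_i(\eta)^2\lesssim\|\eta\|_\lambda^2$. Put
$$Y(\eta)=\big\langle1_{\{y<-1\}}\{\eta-\mu_{\tilde g}(\eta|t)\}^2\big\rangle.$$
Then $\operatorname{tr}Y\lesssim\theta^2$ and $V_n\le eV_{n,\tilde g}+Y$. Therefore $\Xi\lesssim\|\cdot\|_\lambda^2\lesssim A_\lambda+Y$.

Regard these forms as operators on $\mathcal G$. The operator $A_\lambda^{-1}-(A_\lambda+Y)^{-1}$ is nonnegative, and its product with $A_\lambda+Y$ is $A_\lambda^{-1}Y$. It follows that
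$$\operatorname{tr}(A_\lambda^{-1}\Xi)\le\operatorname{tr}\{(A_\lambda+Y)^{-1}\Xi\}+C\operatorname{tr}(A_\lambda^{-1}Y),$$
and hence
$$\frac1{n^2}\sum_iA_\lambda^{-1}[z_i]\lesssim\frac1{n^2}\sum_i|z_i|_\lambda^2+\frac{\theta^2}{n\lambda}.\tag{5.2}$$
By (3.1) and (3.4), the quantity $W_s=n^{-2}\sum A_\lambda^{-1}[s_i]$ obeys the stated upper bound.

Also $n^{-1}\sum|\sigma_i-s_i|^2\lesssim\theta^2$, so
$$n^{-2}\textstyle\sum_iA_\lambda^{-1}[\sigma_i-s_i]=o(\Delta+\theta^2).\tag{5.3}$$
Minkowski's inequality gives $W=W_s+o(\Delta+\theta^2)$. It remains to treat $W_s$.

*Lower bound.* The identity $z(T_\lambda z)-\{2z(\eta)-A_\lambda^0(\eta)\}=A_\lambda^0(T_\lambda z-\eta)$ and Lemma 3.2(a) show that
$$(A^0_\lambda)^{-1}[z]=\{1+o(1)\}|z|_\lambda^2+O\big((\delta/\lambda)|z|_\delta^2\big).\tag{5.4}$$
So, by (3.4) and (3.5), $W_0=n^{-2}\sum(A_\lambda^0)^{-1}[s_i]$ equals $N/n+o(\Delta)$.

Let $\eta_i\in\mathcal G$ attain $(A^0_\lambda)^{-1}[s_i]$, and put $F=n^{-1}\sum(\eta_i^\circ)^2$. Use $\eta_i$ as a trial function in $A_\lambda^{-1}[s_i]$. Since $V_{n,\tilde g}(\eta)\le\langle e^y(\eta^\circ)^2\rangle$,
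$$W_s\ge W_0-n^{-1}\langle(e^y-1)F\rangle.$$
Here $\langle F\rangle\le nW_0\lesssim n\Delta$.

To bound $\sup F$, let $\chi\in\mathcal G$ represent the functional $\eta\mapsto\eta^\circ(t,x)$ with respect to $A_\lambda^0$. Then $\eta_i^\circ(t,x)=s_i(\chi)$, so (3.1) gives $F(t,x)\lesssim\|\chi\|_\lambda^2\lesssim1/\lambda$. By (2.5),
$$n^{-1}|\langle(e^y-1)F\rangle|\lesssim\theta\{\Delta/(n\lambda)\}^{1/2}+\theta^2/(n\lambda)=o(\Delta+\theta^2).$$
This proves the lower bound.

Finally, if $\|\tilde g-g_0\|\to0$, then $A_\lambda=\{1+o(1)\}A_\lambda^0$ by (2.2). So $W_s=\{1+o(1)\}W_0$. □

**Lemma 5.2** *Let $r_n\to0$. Consider any $\tilde g\in\mathcal G$ with $\|\tilde g-g_0\|\le r_n$, and put $\tilde\Delta=V_n(\tilde g-g_0)$. There is a number $q$, not depending on $\lambda$, such that uniformly in $\tilde g$ and $\lambda\in\Lambda_n$,*
$$\|g_\lambda-g'\|_\lambda^2=o(\Delta+\tilde\Delta),\qquad Q(g_\lambda)=q+\frac\Delta2-\frac Nn+o(\Delta+\tilde\Delta),\qquad S(\lambda)=q+\frac\Delta2+o(\Delta+\tilde\Delta).$$
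*For $\lambda>\lambda_+$, $S(\lambda)\ge q+c\lambda_+^2-o(\tilde\Delta)$.*

*Proof:* Put $h=\tilde g-g_0$ and
$$\omega(\eta)=V_{n,\tilde g}(h,\eta)-\langle(e^y-1)\eta^\circ\rangle=\int_0^1(V_{n,\tilde g}-V_{n,g_0+sh})(h,\eta)\,ds.$$
By (2.2), $|\omega(\eta)|\lesssim r_n\{\tilde\Delta V_n(\eta)\}^{1/2}$. By (2.4), there is a constant $q$ such that
$$Q(g)=q+\tfrac12V_{n,\tilde g}(g-g_0)-Z(g-g_0)-\omega(g-g_0).\tag{5.5}$$
Subtracting (3.7) from the normal equation of $g_\lambda$ gives
$$A_\lambda(g_\lambda-g',\eta)=\omega(\eta)-(V_{n,\tilde g}-V_n)(g'-g_0,\eta),\qquad\eta\in\mathcal G.$$
Take $\eta=g_\lambda-g''$, and use (3.8) and $A_\lambda\asymp\|\cdot\|_\lambda^2$. This yields the first claim.

Substitution in (5.5), with (3.8) and $|Z|_\lambda^2\lesssim\Delta$, gives the second. The third follows from Lemma 5.1, since $\theta^2\lesssim\tilde\Delta$.

As in Lemma 4.1, $Q(g_\lambda)$ is nondecreasing in $\lambda$. So $S(\lambda)\ge Q(g_{\lambda_+})$ for $\lambda>\lambda_+$. The last claim follows because $\Delta(\lambda_+)\gtrsim\lambda_+^2$ and $N(\lambda_+)/n=o(\lambda_+^2)$. □

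*Proof of Theorem 5.1:* (a) Write $\lambda=\tilde\lambda$ and $\tilde g=\hat g_\lambda$. The update at this $\lambda$ is $\tilde g$ itself, so $S(\lambda)=W(\lambda)$. Moreover $L'(\tilde g)=-\lambda J(\tilde g,\cdot)$ on $\mathcal G$. After passing to a subsequence, one of the following three cases holds.

*Case 1: $\lambda\in\Lambda_n$ and $\Delta(\lambda)=o(\lambda)$.* Theorem 4.1 shows that Lemma 5.2 applies, with $\tilde\Delta=\Delta(\lambda)\{1+o(1)\}$. Hence
$$\Gamma(\lambda)=\tfrac12\{\Delta(\lambda)-\Delta_*\}+o(\Delta(\lambda)).$$
So $\Gamma(\lambda)=o(\Delta_*)$ if and only if $\Delta(\lambda)/\Delta_*\to1$. By Theorems 4.1 and 4.2, this is equivalent to $\mathrm{Eff}(\tilde g)\to1$, and it implies $\mathrm{SKL}(\tilde g)/\Delta_*\to1$.

In the other two cases the efficacy tends to zero, by Lemma 2.1(c) and Theorems 4.1 and 4.2. It therefore suffices to show that $\Gamma(\lambda)\gtrsim\Delta_*$ in each.

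*Case 2: $\lambda\in\Lambda_n$ and $\lambda=O(\Delta(\lambda))$.* Here $V(b)=o(\Delta)$ and $\lambda=O(N/n)$. So $K\lambda\in\Lambda_n$ eventually, for each fixed $K\ge1$. Also $\theta^2\lesssim\Delta$ by Theorem 4.1. We shall show that the score is smaller at $K\lambda$ than at $\lambda$.

Put $\bar g=\tilde g-\zeta''\in\mathcal G$. We first claim that, for each fixed $K\ge1$,
$$A_{K\lambda}^{-1}[K\lambda J(\bar g,\cdot)]=o(\Delta).\tag{5.6}$$
Since $\bar g-g_0=(\tilde g-g')+b'+(\zeta'-\zeta'')$, we have $\lambda J(\bar g-g_0)=o(\Delta)$. So it is enough to prove (5.6) with $g_0$ in place of $\bar g$.

Fix $\gamma\in(0,1)$. As $V_{n,\tilde g}\to V$ in operator norm, eventually
$$A_{K\lambda}\ge\frac{K\lambda}\gamma(V_{n,\tilde g}+\gamma J)\ge\frac{K\lambda}{2\gamma}\|\cdot\|_\gamma^2 .$$
Therefore
$$A_{K\lambda}^{-1}[K\lambda J(g_0,\cdot)]\le2K\lambda\sum_\nu\rho_\nu g_{\nu,0}^2\frac{\gamma\rho_\nu}{1+\gamma\rho_\nu}.$$
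The sum tends to zero with $\gamma$, which proves (5.6).

Let $d=\bar g-g_{K\lambda}$. Expanding the quadratic $Q+K\lambda J/2$ about its minimizer gives
$$Q(g_{K\lambda})=Q(\bar g)+K\lambda J(\bar g,d)-\tfrac12A_{K\lambda}(d)-\tfrac12K\lambda J(d)\le Q(\bar g)+o(\Delta),$$
where the last step is (5.6). Moreover,
$$Q(\bar g)=\lambda J(\zeta'')+\lambda J(\bar g,\zeta'')+\tfrac12V_{n,\tilde g}(\zeta'').$$
By (2.5) and $\sup|\zeta''|\to0$,
$$V_{n,\tilde g}(\zeta'')\le\langle e^y(\zeta''^\circ)^2\rangle=V(\zeta)+o(\Delta).$$
In particular $A_\lambda(\zeta'')\lesssim\Delta$, so (5.6) with $K=1$ gives $\lambda J(\bar g,\zeta'')=o(\Delta)$. Using (3.3) and (3.4), we conclude that
$$Q(g_{K\lambda})\le\|\zeta\|_\lambda^2-\tfrac12V(\zeta)+o(\Delta)=N/n-\Delta/2+o(\Delta).$$

Lemma 5.1 and B.3 give
$$W(\lambda)\ge N/n-o(\Delta),\qquad W(K\lambda)\le CK^{-\alpha_1}\Delta+o(\Delta),$$
with $C$ independent of $K$. For a large fixed $K$, therefore, $\Gamma(\lambda)\ge S(\lambda)-S(K\lambda)\ge\Delta/4$ eventually.

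*Case 3: $\lambda>\lambda_+$.* We have $L(\tilde g)\le L(0)\le L(g_0)+\operatorname{osc}g_0$ and $J(\tilde g)\le J(\hat g_{\lambda_+})\lesssim1$. So $\|\tilde g\|\lesssim1$ by (4.2).

Put $\lambda'=\lambda_+/2$. By (2.2), $\lambda'\|\cdot\|^2\lesssim A_{\lambda'}\lesssim\|\cdot\|^2$, and hence $W(\lambda')\lesssim1/(n\lambda_+)$. The step $d=g_{\lambda'}-\tilde g$ solves $A_{\lambda'}(d,\cdot)=(\lambda-\lambda')J(\tilde g,\cdot)$ on $\mathcal G$. Thus
$$Q(g_{\lambda'})\le-\lambda J(\tilde g,d)+\tfrac12A_{\lambda'}(d)=-\tfrac12(\lambda^2-\lambda'^2)A_{\lambda'}^{-1}[J(\tilde g,\cdot)]\le-cM(\lambda)^2 .$$
The last step uses the component of $\tilde g$ in $\mathcal H_J$ as a trial function. By (4.8) and $S(\lambda)\ge0$, we get $\Gamma(\lambda)\gtrsim\lambda_+^2$.

This proves the equivalence. Case 1 also gives $\Gamma(\lambda_*)=o(\Delta_*)$. Since $1/n=o(\Delta_*)$, the last assertion of (a) follows.

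(b) Let $\mathcal B_n$ be the set of $g\in\mathcal G$ with $\|g-g_0\|\le r_n$ and $V_n(g-g_0)\le2K_0\Delta_*$. By Lemma 2.1(c) and Theorem 4.1, it contains the starting value if $r_n\to0$ slowly enough.

For any $\tilde g\in\mathcal B_n$, Lemma 5.2 shows that the continuous function $S$ attains its minimum. It also shows that every minimizer satisfies $\Delta(\lambda)=\Delta_*\{1+o(1)\}$, and that the update satisfies
$$V_n(g_\lambda-g_0)=\Delta_*\{1+o(1)\},\qquad\|g_\lambda-g_0\|\le\|b'\|+C(\Delta/\lambda)^{1/2}.$$
By Lemmas 2.1(c) and 3.2(c), the last bound is at most a null sequence that does not depend on $r_n$. Choose $r_n$ above this sequence. Then $\mathcal B_n$ is mapped into itself, and all the estimates are uniform over $\mathcal B_n$. Now (2.2), (2.3) and Theorem 4.2 give (b).

(c) By Theorem 4.1 and Lemma 5.1, $\mathrm{CV}(\lambda)-L(g_0)\ge\Delta/2-o(\Delta)$ on $\Lambda_n$, with equality at $\lambda_*$. For $\lambda>\lambda_+$, Lemma 4.1 and Theorem 4.1 give
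$$\mathrm{CV}(\lambda)-L(g_0)\ge L(\hat g_{\lambda_+})-L(g_0)\gtrsim\lambda_+^2.$$
Hence $\tilde\lambda\in\Lambda_n$ and $\Delta(\tilde\lambda)/\Delta_*\to1$. Theorems 4.1 and 4.2 finish the proof. □

## 6 Unpaired Data

Gu (1992, §5) remarks that his algorithm needs only the $X_i$ and the empirical distribution of the $t_i$. The version of (5.1) with this property uses the *unpaired* residuals
$$\sigma_i(\eta)=\eta(X_i)-\frac1n\sum_j\eta(X_j).$$
Up to a factor $n/(n-1)$, the resulting $W$ is the correction obtained by deleting one $X_i$ at a time from the sample mean in the Newton equation, as in Gu (1993) and Gu and Wang (2003). For these residuals,
$$\sigma_i=s_i+d_i-Z,\qquad d_i=\mu(\cdot|t_i)-\frac1n\sum_j\mu(\cdot|t_j).\tag{6.1}$$
The score thus counts variation between strata as noise. Let $U(h)$ be the variance of $\mu(h|t)$ under $m$.

**Assumption B.4.** $U\lesssim V$, and $U(\phi_\nu)\to0$ as $\nu\to\infty$.

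B.4 holds in Example 1.1 if the strata are connected through supports that overlap in positive measure. Indeed, for overlapping strata $t$ and $t'$, integration against the minimum of their densities gives
$$|\mu(h|t)-\mu(h|t')|\lesssim v(h|t)^{1/2}+v(h|t')^{1/2}.$$
So $U$ is a finite sum of squares of $V$-continuous functionals, and Bessel's inequality gives $U(\phi_\nu)\to0$.

**Theorem 6.1** *Under B.1–B.4, Theorem 5.1 also holds for the unpaired residuals.*

*Proof:* The form of $\sigma_i$ entered only through (5.3) and, in Case 3, through the bound $|\sigma_i|\le\kappa$. The latter still holds, so it remains to prove (5.3). In (6.1), the term $Z$ contributes at most $C|Z|^2/(n\lambda)=o(\Delta)$.

Centering the $d_i$ at the population mean instead of the empirical mean can only increase $\sum d_i(\eta)^2$ and $\sum|d_i|_\lambda^2$. With that centering, (3.6) and B.4 give $n^{-1}\sum d_i(\eta)^2\lesssim\|\eta\|_\delta^2$.

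Also $n^{-2}\sum|d_i|_\lambda^2$ then has mean $n^{-1}\sum U(\phi_\nu)/(1+\lambda\rho_\nu)$, which is $o(N/n)$ by B.4. Its deviation from the mean is uniformly $o(\Delta)$, by the argument for the diagonal part in Lemma 3.1. Add these two events to $E_n$ and apply (5.2) with $z_i=d_i$. This gives (5.3). □

Without B.4, ignoring the pairing can cost a power of $n$.

**Theorem 6.2** *In Example 1.3, use cubic splines, that is, Example 2.1 with $l=2$. Let $g_0\ne0$ be infinitely differentiable, with compact support in $(0,1)$ and integral zero. Then B.1–B.3 hold and $\Delta_*\asymp n^{-8/9}$.*

*For the unpaired residuals, however, there is $c>0$ such that, with probability tending to one, every fixed point $\tilde\lambda\ge\lambda_-$ and every minimizer $\tilde\lambda$ of $\mathrm{CV}$ over $\lambda\ge\lambda_-$ satisfies*
$$\mathrm{SKL}_n(\hat g_{\tilde\lambda})\ge cn^{-5/6}.$$

*Proof:* By Example 2.1, $N\asymp\lambda^{-1/4}$. Integration by parts gives
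$$J(g_0,h)=\int g_0^{(4)}\{h-\mu(h|1)\}.$$
Since $p_{g_0}(\cdot|1)$ is bounded below on the support of $g_0$, this is at most $CV(h)^{1/2}$ in absolute value. Hence $\sum\rho_\nu^2g_{\nu,0}^2<\infty$. It follows that $\Delta\asymp\lambda^2+\lambda^{-1/4}/n$ for $\lambda\le1$, and $\Delta_*\asymp n^{-8/9}$.

Let $D=\mu(\cdot|1)-\mu(\cdot|2)$. We claim that, for small $\lambda$,
$$|D|_\lambda^2\asymp\lambda^{-2/5}.\tag{6.2}$$
Put $\ell=\lambda^{1/5}$. Rescaling the Sobolev inequality $k(0)^2\lesssim\int_0^1xk^2+\int_0^1(k'')^2$ to $[0,\ell]$ gives
$$\{h(0)-\mu(h|1)\}^2\lesssim\ell^{-2}v(h|1)+\ell^3J(h)\lesssim\lambda^{-2/5}\|h\|_\lambda^2 .$$
The second stratum is treated in the same way, which proves the upper bound.

For the lower bound, take $h(x)=\chi(x/\ell)$, where $\chi$ is smooth, odd and equal to one on $[1,\infty)$. Then $D(h)\to2$, while $V(h)\lesssim\ell^2$ and $\lambda J(h)\lesssim\ell^2$. This proves (6.2).

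Add to $E_n$ the event that the fraction $\hat m$ of observations in the first stratum lies in $[1/3,2/3]$. We have $n^{-1}\sum d_i(\eta)^2=\hat m(1-\hat m)D(\eta)^2$. Suppose $\|\tilde g-g_0\|\to0$. Then (5.4) and (6.2) give $A_\lambda^{-1}[D]\asymp\lambda^{-2/5}$ on $\Lambda_n$. By (6.1) and (3.4),
$$c\lambda^{-2/5}/n-C\Delta\le W(\lambda)\le C(\lambda^{-2/5}/n+\Delta).\tag{6.3}$$

Suppose now that $\mathrm{SKL}_n(\hat g_{\tilde\lambda})=o(n^{-5/6})$ along a subsequence of outcomes in $E_n$. By Theorems 4.1 and 4.2, $\tilde\lambda\in\Lambda_n$ and $\Delta(\tilde\lambda)=o(n^{-5/6})$. Hence $n^{-2/3}\ll\tilde\lambda\ll n^{-5/12}$. In particular $\Delta(\tilde\lambda)=o(\tilde\lambda)$, so $\|\hat g_{\tilde\lambda}-g_0\|\to0$.

The expansion of $Q$ in Lemma 5.2 does not involve the residuals. Together with (6.3), it gives
$$S(\tilde\lambda)-q\gg n^{-5/6},\qquad S(n^{-5/12})-q=O(n^{-5/6}).$$
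So $\tilde\lambda$ is not a fixed point. By Theorem 4.1 and (6.3), the same two relations hold for $\mathrm{CV}-L(g_0)$. So $\tilde\lambda$ does not minimize $\mathrm{CV}$ either. □

By Theorem 5.1, the paired residuals attain the order $n^{-8/9}$ in this same example.
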